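# Fixed-size block matrices cannot certify planted communities just above the detectability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quality functions for community detection see a partition only through its block matrix, the numbers of edges within and between its blocks. We study all such functions at once, for partitions into at most $K$ blocks with $K$ fixed. The setting is the sparse planted partition model with any fixed number $r\ge2$ of equiprobable communities and any fixed average degree $k>1$. We prove that, on an interval above the information-theoretic detectability threshold, the planted graph admits the same block matrices as an Erdős–Rényi graph, up to $o(n)$ edges. Moreover, each block matrix that it admits is realized exactly by a partition uncorrelated with the planted one. Hence every function of the block matrix has an uninformative maximizer, and every continuous one has asymptotically the same maximum as in a random graph. This includes modularity, the map equation and the degree-corrected block model likelihood. The same holds for functions of the block sizes and the number of internal edges that are nondecreasing in the latter, such as surprise with at most $K$ communities. The interval we obtain is very short and may depend on $K$. The proof does not need the location of the threshold.

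## I. Introduction

The communities of a network are commonly defined as the partition that maximizes some quality function. Examples are modularity [2], the map equation [3], block model likelihoods [4] and surprise [5]. Random graphs also have partitions of high quality, so an optimum is usually taken as evidence of communities only if it beats what a random graph would give.

In a sparse graph, planted communities that are too weak cannot be found by any method [6, 7]. Traag, Aldecoa and Delvenne [1] related this detectability threshold to optimization by comparing the planted partition with the best partition of a random graph. They argued that surprise, restricted to two communities, reproduces the known threshold. They ended by proposing richer functions, which use the number of edges between every pair of blocks or measure closeness to an ideal type. This raises a basic question. Can the maximum of *some* such function reveal communities whenever they are detectable?

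We show that the answer is no for functions of the block matrix with a fixed number of blocks. This holds for every fixed number of planted communities and every fixed average degree above one. Just above the threshold, the whole set of attainable block matrices is asymptotically that of a random graph. A parallel statement covers surprise with a bounded number of communities.

The proof has two parts. First, we exhibit two small trees that are interchangeable for block matrices, but transmit different amounts of information about the communities. Second, we prove that forgetting which tree occurs where strictly raises the threshold. For general $r$ the threshold is not given by a branching calculation, so we use a differential inequality, in the manner of Aizenman and Grimmett [11].

## II. Block matrices

Let $G$ have node set $V=\{1,\dots,n\}$ and $m$ edges. A *labeling* $\sigma:V\to\{1,\dots,K\}$ divides $V$ into at most $K$ blocks. Table I lists the main variables.

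| Variable | Meaning |
|---|---|
| $k$, $r$, $\theta$ | Average degree, number of planted communities, signal strength |
| $x_i$ | Planted community (color) of node $i$ |
| $n_c$ | Number of nodes in block $c$ |
| $m_{cd}$ | Number of edges between blocks $c$ and $d$ (inside $c$ if $c=d$) |
| $m_{\rm int}=\sum_c m_{cc}$ | Number of internal edges |

*Table I. Variables.*

We consider two kinds of *summary* $t$ of a labeling.

* **(M)** The labeling *realizes* its block matrix $t=(m_{cd})_{c\le d}$.
* **(S)** The labeling *realizes* every vector $t=(n_1,\dots,n_K,j)$ with integer $0\le j\le m_{\rm int}$.

In both cases $t$ is a sum of contributions of nodes and edges. In case (S) each internal edge contributes $0$ or $1$ to $j$, as we choose. We write $\mathcal T(G)$ for the set of all summaries realized in $G$, and measure distances in the $\ell^1$ norm.

### A. Detectability threshold

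The colors $x_i$ are independent and uniform in $\{1,\dots,r\}$. Put $\chi(a,b)=r\mathbf 1\{a=b\}-1$ and $\chi_{ij}=\chi(x_i,x_j)$. Given the colors, each pair $ij$ is independently an edge with probability
$$\frac kn(1+\theta\chi_{ij}),\qquad 0\le\theta\le1 .$$
The mixing parameter of [1] is $\mu=(1-\theta)(r-1)/r$. At $\theta=0$ we have the Erdős–Rényi (ER) graph.

Let $X_a$ be the set of nodes of color $a$. The *bias* of a set $S$ of nodes is
$$b(S)=\frac1n\max_a\Big|\,|S\cap X_a|-\frac{|S|}r\Big| .$$
It is subadditive over disjoint sets, and
$$\sum_{i,j\in S}\chi_{ij}=r\sum_a\Big(|S\cap X_a|-\frac{|S|}{r}\Big)^2\ge rn^2b(S)^2. \tag{1}$$
The bias of a labeling, of all nodes or of a subset, is the largest bias of its blocks.

Communities are *detectable* at $\theta$ if some rule, possibly randomized, selects a set $S(G)$ with $\limsup_n\mathbb E\,b(S)>0$. The threshold $\theta_c=\theta_c(r,k)$ is the infimum of such $\theta$. Communities are detectable at every $\theta>\theta_c$, because resampling a random fraction of the pairs lowers $\theta$.

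We use one published fact about the threshold:
$$0<\theta_c\le1/\sqrt k .$$
Detection is impossible for small $k\theta^2$ [7, 10] and possible for $k\theta^2>1$ [9]. The upper bound is attained for $r=2$ [7, 8], but can be strict for larger $r$ [10].

### B. Main result

A *branch node* is a node of degree at least three in the 2-core of $G$.

**Theorem.** *Fix $r\ge2$, $k>1$, $K\ge2$ and one of the two kinds of summary. There is an $\varepsilon>0$ with the following property. Fix $\theta\in[\theta_c,\theta_c+\varepsilon]$ and any $\eta,A>0$. Let $G$ be the planted graph, and let $G_0$ be an independent ER graph with edge probability $k/n$. Then, with probability tending to one:*

*(a) The Hausdorff distance between $\mathcal T(G)$ and $\mathcal T(G_0)$ is at most $\eta n$.*

*(b) Every $t\in\mathcal T(G)$ is realized by a labeling of bias at most $\eta$.*

*(c) For every $t\in\mathcal T(G)$, consider the distinct restrictions to the branch nodes of the labelings that realize $t$. A fraction at most $n^{-A}$ of them has bias above $\eta$.*

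*In case (S), $\varepsilon$ can be chosen independently of $K$.*

**Corollary.** *In the same setting, let $F$ be any function of the block matrix, or any function of $(n_1,\dots,n_K,m_{\rm int})$ that is nondecreasing in $m_{\rm int}$. It may depend on $n$, $m$ and the model parameters. With probability tending to one, some exact maximizer of $F$ has bias at most $\eta$. So do all but a vanishing fraction of the distinct restrictions of maximizers to the branch nodes. If $F$ is a fixed continuous function of $t/n$ and $m/n$, then its maxima on $G$ and on $G_0$ differ by $o(1)$ in probability.*

*Proof.* The maximizers are exactly the labelings that realize a summary maximizing $F$ on $\mathcal T(G)$. There are $n^{O(1)}$ summaries, so the first two claims follow from (b), and from (c) with $A$ large. The last follows from (a) and uniform continuity, since $m/n\to k/2$ in both graphs. ∎

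## III. Comparison

### A. Quality functions

Put $q_{cc}=m_{cc}/m$, $q_{cd}=q_{dc}=m_{cd}/2m$ for $c<d$, and $q_c=\sum_dq_{cd}$. With at most $K$ blocks, case (M) covers:

* modularity $\sum_c(q_{cc}-\gamma q_c^2)$, at any fixed resolution $\gamma$;
* the two-level map equation, which depends only on $(q_{cd})$ apart from a term common to all partitions;
* the degree-corrected likelihood $\sum_{c,d}q_{cd}\log(q_{cd}/q_cq_d)$ of [4], which is the multivariate surprise of [1] with a configuration null model;
* minus the distance from $(q_{cd})$ to any ideal type, assortative or not.

Case (S) covers the functions compared in [1]. Let $q=m_{\rm int}/m$ and $\langle q\rangle=\sum_c\binom{n_c}2/\binom n2$. ER modularity is $q-\langle q\rangle$. Asymptotic surprise per edge is the Kullback–Leibler (KL) divergence $D(q\,\|\,\langle q\rangle)$, taken to be zero when $q<\langle q\rangle$. Both are continuous when $K$ is fixed.

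In particular, take $r=K=2$ and $\theta$ slightly above $1/\sqrt k$. The maximum surprise per edge is then asymptotically that of a random graph, although polynomial-time algorithms detect the communities [7, 8].

### B. Earlier results

Modularity and likelihood maximization are consistent when the degree grows fast enough [17]. Spectral modularity reaches the two-community threshold at large degree [14]. Javanmard, Montanari and Ricci-Tersenghi [15] predicted that maximum likelihood does so too, and that its semidefinite relaxation narrowly misses the threshold at finite degree. Zhang and Moore [16] argued that modularity should be sampled rather than maximized. Papamichalis and Ruane [18] determine when a collapsed block model prefers the planted partition to a single block. In spin glasses, a gap between the optimal and the low-temperature threshold is called reentrance, and Pei [19] has proved it in other models.

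Two results are closest in spirit. Moitra, Perry and Wein [12] showed that an adversary acting on nodes of degree two strictly raises the threshold for $r=2$. Our use of rare low-degree structures follows theirs, although we have no adversary. Jain, Koehler, Liu and Mossel [13] showed that message passing with bounded memory misses the threshold on trees.

Comparing sparse graphs through the set of all their partitions goes back to Bollobás and Riordan [20]. The link between detectability and the KL divergence from the ER graph appears in [21, 22].

## IV. Limitations

### A. What block matrices ignore

Take $L=2K$ in case (M) and $L=1$ in case (S), and put $h=2L+1$. We consider two ways of joining two *terminals* $u,v$ through $h$ *interior* nodes.

* The *long* shape is a path of $2L+2$ edges from $u$ to $v$.
* The *short* shape is a path of $2L$ edges from $u$ to $v$, with two leaves attached to its middle node.

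Both have $h+1$ edges. A *contribution* of a shape is what its edges and interior nodes add to the summary under some labeling.

**Lemma 1.** *For any labels of the terminals, the contributions of the two shapes have the same convex hull $\Pi(\sigma_u,\sigma_v)$.*

*Proof.* We show that every linear function has the same maximum on both shapes.

*Case (M).* The argument is the one behind the eventual periodicity of max-plus matrix powers [23]. A linear function is a sum of $J(\sigma_i,\sigma_j)$ over the edges, with $J$ symmetric. Let $f(c)=\max_dJ(c,d)$.

Take any labeling of either shape. Let $c$ maximize $f$ among the labels on the $u$–$v$ path, and choose $d$ with $J(c,d)=f(c)$. Every edge has an end on the path, so every edge has value at most $f(c)$.

The labels along the path form a walk from $\sigma_u$ to $c$, followed by a walk from $c$ to $\sigma_v$. A walk with at least $2K$ steps visits some label at two times of equal parity, and we can erase the steps in between. Repeating this leaves two walks of lengths $j_1,j_2<2K=L$, with $j_1+j_2$ even. If their total value is $J_0$, the labeling has value at most
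$$J_0+(2L+2-j_1-j_2)f(c). \tag{2}$$

Both shapes attain (2). Insert round trips $c\to d\to c$ between the two walks until the path has the required length. In the short shape the middle node then has label $c$ or $d$, because $j_1,j_2<L$. Label both leaves $d$ in the first case and $c$ in the second.

*Case (S).* If the coefficient of $j$ is not positive, we take $j=0$ and the shape is irrelevant. Otherwise, relabel the whole interior with the label of a uniformly random interior node. The expected block sizes do not change.

Suppose that $\iota\ge1$ edges between interior nodes were cut. They all become internal. Let $\pi_u$ be the fraction of interior nodes that had the same label as the interior neighbor of $u$, and define $\pi_v$ likewise. The expected loss on the two terminal edges is at most $2-\pi_u-\pi_v$. This is at most $\iota$ in each of the possible cases:

* If $\iota\ge2$, there is nothing to check.
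* If the only cut interior edge is on the path, then $\pi_u+\pi_v=1$.
* If it leads to a leaf, the loss is at most $2/h<1$.

So the maximum is attained with a single label on the interior, and then the two shapes have the same value. ∎

Let $U$ consist of the last $\lfloor\delta n\rfloor$ nodes, where $\delta\in(0,1/2)$ is fixed in Appendix A, and let $W=V\setminus U$. A *strand* is a set $T\subset U$ of $h$ nodes whose incident edges form one of the two shapes, with interior $T$ and two distinct terminals in $W$.

Given $T$ and its terminals, there are $h!$ long and $h!/2$ short *arrangements* of these edges. They are equally likely in the ER graph. Each strand is a component of $G[U]$, so rearranging one strand affects no other. The *skeleton* $\bar G$ records every strand with its terminals, and all edges outside strands, but forgets the arrangements. It determines the set of branch nodes, and no interior node is a branch node.

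The next lemma is an exact form of Shapley–Folkman rounding.

**Lemma 2.** *There is a constant $N=N(K,L)$ with the following property. Any realization of a summary $t$ can be changed inside the strands so that it still realizes $t$, and all but $N$ strands contribute an extreme point of $\Pi(\sigma_u,\sigma_v)$.*

*Proof.* There are finitely many triples $(\sigma_u,\sigma_v,\zeta)$ in which $\zeta$ is a contribution. Each $\zeta$ is a convex combination of extreme points with rational weights. Let $N_0$ be a common denominator of all these weights. By Lemma 1, every extreme point is a contribution of both shapes. So any $N_0$ strands with the same triple can be relabeled to contribute extreme points with sum $N_0\zeta$. Repeat until fewer than $N_0$ strands remain for each non-extreme triple. ∎

Extreme contributions survive any rearrangement. Hence graphs with the same skeleton have sets $\mathcal T$ at Hausdorff distance $O(1)$.

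### B. What detection needs

We now give an observer partial access to the strands.

* Each $h$-subset of $U$ is *marked* independently with probability $s$. A marked strand is *hidden*, meaning that only its node set and terminals are shown. The marks and all other edges are shown.
* Each pair of nodes is *queried* independently with probability $z/n$. The observer sees the queried pairs and their answers. Independently given $x$, the answer for $ij$ is "same" with probability $(1+\chi_{ij}/2)/r$, and otherwise "different".

Call the whole observation $O$, and its law $\mathbb P$. Under the reference law $\mathbb Q$, the graph is ER and each answer is independently "same" with probability $1/r$. Marks and queried pairs have the same law in both models. Put
$$\mathcal D(\theta,s,z)=D(\mathbb P\,\|\,\mathbb Q),\qquad \bar\theta=(1+\theta_c)/2<1 .$$

**Lemma 3.** *There are constants $\delta,\kappa,B>0$ and a quantity $R=R_n(\theta,s,z)\in[0,r^2]$ such that, for large $n$, $\theta\in[0,\bar\theta]$ and $s,z\in[0,1]$,*
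$$|\partial_\theta\mathcal D|+|\partial_z\mathcal D|\le B(nR+1), \tag{3}$$
$$-\partial_s\mathcal D\ge\kappa nR-B\qquad\text{if }\theta\ge\theta_c/2 . \tag{4}$$
*Moreover, $R\to0$ if $s=z=0$ and $\theta<\theta_c$.*

The proof is in the appendices. Because the same $R$ occurs in (3) and (4), hiding strands compensates for a fixed increase of the signal.

**Proposition 4.** *There is an $\varepsilon>0$ such that $\mathcal D(\theta,\frac12,\varepsilon)=o(n)$ for every $\theta\in[\theta_c,\theta_c+\varepsilon]$.*

*Proof.* Let $\varepsilon=\min\{\kappa/(6B),\ \theta_c/4,\ \bar\theta-\theta_c\}$ and $\theta_0=\theta-2\varepsilon\in[\theta_c/2,\theta_c)$. Since $\mathcal D(0,0,0)=0$, Eq. (3) and dominated convergence give $\mathcal D(\theta_0,0,0)=o(n)$. Along the segment $(\theta_0+2\varepsilon\tau,\ \tau/2,\ \varepsilon\tau)$, $0\le\tau\le1$, we have
$$\frac{d\mathcal D}{d\tau}\le3\varepsilon B(nR+1)-\frac{\kappa nR-B}2\le3\varepsilon B+\frac B2 .$$
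Integrating over $\tau$ proves the claim. ∎

For the rest of this section we fix such a $\theta$, with $s=1/2$ and $z=\varepsilon$. Write $O=(O^\circ,Z)$, where $Z$ consists of the queries and their answers. The queries serve to show that a short piece of advice cannot help the observer.

**Lemma 5.** *Let $\omega$ be independent auxiliary randomness. Let $Y$ be a function of $(x,G,\omega)$ that takes $n^{O(1)}$ values. If a set $S$ is a function of $(O^\circ,\omega,Y)$, then $\mathbb E\,b(S)^2\to0$.*

*Proof.* By the chain rule,
$$\mathbb E\,D(\mathbb P_{Z|O^\circ,\omega,Y}\|\mathbb Q_Z)=\mathbb E\,D(\mathbb P_{Z|O^\circ}\|\mathbb Q_Z)+I(Z;Y\mid O^\circ,\omega)\le\mathcal D+O(\log n)=o(n).$$
The law $\mathbb Q_Z$ is a product over pairs, so the left side is at least the sum of the divergences for single pairs. Put $y_{ij}=\mathbb E[\chi_{ij}\mid O^\circ,\omega,Y]$. By Pinsker's inequality, this sum is at least
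$$\frac{\varepsilon}{n}\sum_{i<j}\frac{\mathbb E\,y_{ij}^2}{2r^2}.$$
Thus $\sum_{i,j}\mathbb E\,y_{ij}^2=o(n^2)$. Equation (1) gives $rn^2\,\mathbb E\,b(S)^2\le\sum_{i,j}\mathbb E|y_{ij}|=o(n^2)$. ∎

### C. Proof of the theorem

*Part (a).* For a fixed point $w$, let $f_w(G)$ be the distance from $w$ to $\mathcal T(G)/n$. Changing one pair changes $f_w$ by at most $1/n$. Under $\mathbb Q$, the martingale that exposes the pairs therefore has increments at most $1/n$ and total conditional variance $O(1/n)$. By Freedman's inequality [24], any fixed deviation of $f_w$ from $\mathbb E_{\mathbb Q}f_w$ has $\mathbb Q$-probability $e^{-\Omega(n)}$.

By Lemma 2, $f_w$ is within $O(1/n)$ of a function of the skeleton, and the skeleton is a function of $O$. For every event $E$ determined by $O$, data processing gives
$$\mathbb P(E)\le\frac{\mathcal D+\log2}{\log(1/\mathbb Q(E))}.$$
Proposition 4 thus shows that $f_w(G)-\mathbb E_{\mathbb Q}f_w\to0$ in probability in the planted model as well. So $f_w(G)-f_w(G_0)\to0$ in probability.

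With probability tending to one both graphs have at most $kn$ edges, so both rescaled sets lie in a fixed bounded region. Since $f_w$ is 1-Lipschitz in $w$, a finite net of points $w$ gives (a).

*Part (b).* An *advice* $Y$ consists of a summary $t$ and a list of at most $N$ exceptional strands, with their true shapes. It takes at most $n^{A_1}$ values, for a constant $A_1$.

A *plan* labels the nodes outside the strands and assigns a vector $\zeta_T$ to every strand $T$. It is *valid* for $Y$ if:

* $\zeta_T$ is an extreme point of $\Pi(\sigma_u,\sigma_v)$ when $T$ is not exceptional;
* $\zeta_T$ is a contribution of the stated shape, with the given terminal labels, when $T$ is exceptional;
* the labeled nodes and the edges outside the strands can contribute $t-\sum_T\zeta_T$.

Validity depends only on $(\bar G,Y)$. Every valid plan extends, one strand at a time, to a labeling that realizes $t$. Conversely, by Lemma 2, every labeling that realizes $t$ agrees outside the strands with a plan that is valid for some advice with summary $t$.

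Choose $t\in\mathcal T(G)$ whose least biased realization has the largest bias. Choose an advice $Y$ for $t$ that has a valid plan. Take the first valid plan in a fixed order, and extend it in each strand by the first suitable labeling. Call the result $\sigma$. None of these choices involves the marks.

Split a block of $\sigma$ into its nodes $S_0$ outside strands, $S_1$ in unmarked strands and $S_2$ in marked strands. The sets $S_0$ and $S_1$ are functions of $(O^\circ,Y)$, so their biases tend to zero in probability by Lemma 5. Since $s=1/2$, exchanging marked and unmarked shows that $(x,S_2)$ has the same law as $(x,S_1)$. Hence the bias of $\sigma$ tends to zero. By the choice of $t$, this proves (b).

*Part (c).* Let $\mathcal A(t)$ be the set of restrictions in (c). Let $\mathcal A(\bar G,Y)$ be the set of restrictions to the branch nodes of the plans valid for $Y$. We have seen that $\mathcal A(t)$ is the union of the sets $\mathcal A(\bar G,Y)$ over the advices with summary $t$.

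Suppose that more than a fraction $n^{-A}$ of some $\mathcal A(t)$ has bias above $\eta$. Then so does at least a fraction $n^{-A-A_1}$ of some nonempty $\mathcal A(\bar G,Y)$. Use $\omega$ to draw $\lceil n^{A+A_1+1}\rceil$ independent uniform samples from that set. With probability at least $1-e^{-n}$, one of them has a block of bias above $\eta$.

The advice $Y$, the index of this sample and the label of this block together take $n^{O(1)}$ values. With $(\bar G,\omega)$ they determine the block. By Lemma 5, the supposition therefore has probability $o(1)$.

Finally, $\varepsilon$ depends on $K$ only through $L$, and $L=1$ in case (S). ∎

## V. Conclusion

With a fixed number of blocks, no redesign of a continuous function of the block matrix makes its maximum sensitive to communities all the way down to the threshold. Optimal inference discounts a path by a factor $\theta$ for every edge. A block matrix cannot tell a long path from a slightly shorter one with two leaves.

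The result concerns which partitions exist, not how many there are. The likelihood of the model counts labelings by their sizes and internal edges, and loses nothing. For this reason (c) counts labelings only up to agreement on the branch nodes.

The gap is qualitative: our $\varepsilon$ is far too small to matter in a benchmark, and the true size of the gap remains open. We have also not treated an unbounded number of blocks, or functions that combine block sizes with individual entries of the block matrix, such as significance. For such functions Lemma 1 can fail, since $m_{11}-(1+\gamma)n_1$ separates the two shapes when $\gamma>0$ is small.

## References

[1] V. A. Traag, R. Aldecoa and J.-C. Delvenne, Phys. Rev. E 92, 022816 (2015); arXiv:1503.00445.

[2] M. E. J. Newman and M. Girvan, Phys. Rev. E 69, 026113 (2004).

[3] M. Rosvall and C. T. Bergstrom, Proc. Natl. Acad. Sci. USA 105, 1118 (2008).

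[4] B. Karrer and M. E. J. Newman, Phys. Rev. E 83, 016107 (2011).

[5] R. Aldecoa and I. Marín, PLoS ONE 6, e24195 (2011).

[6] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, Phys. Rev. E 84, 066106 (2011).

[7] E. Mossel, J. Neeman and A. Sly, Probab. Theory Relat. Fields 162, 431 (2015); Combinatorica 38, 665 (2018).

[8] L. Massoulié, Proc. STOC (2014).

[9] E. Abbe and C. Sandon, Comm. Pure Appl. Math. 71, 1334 (2018).

[10] J. Banks, C. Moore, J. Neeman and P. Netrapalli, Proc. COLT (2016); arXiv:1607.01760.

[11] M. Aizenman and G. Grimmett, J. Stat. Phys. 63, 817 (1991).

[12] A. Moitra, W. Perry and A. S. Wein, Proc. STOC (2016); arXiv:1511.01473.

[13] V. Jain, F. Koehler, J. Liu and E. Mossel, Proc. COLT (2019).

[14] R. R. Nadakuditi and M. E. J. Newman, Phys. Rev. Lett. 108, 188701 (2012).

[15] A. Javanmard, A. Montanari and F. Ricci-Tersenghi, Proc. Natl. Acad. Sci. USA 113, E2218 (2016).

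[16] P. Zhang and C. Moore, Proc. Natl. Acad. Sci. USA 111, 18144 (2014).

[17] P. J. Bickel and A. Chen, Proc. Natl. Acad. Sci. USA 106, 21068 (2009).

[18] M. Papamichalis and R. Ruane, arXiv:2601.02828.

[19] Y. R. Pei, arXiv:2609.37479.

[20] B. Bollobás and O. Riordan, Random Struct. Algorithms 39, 1 (2011).

[21] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, Adv. Math. 333, 694 (2018).

[22] E. Mossel, A. Sly and Y. Sohn, arXiv:2406.15957.

[23] F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat, *Synchronization and Linearity* (Wiley, 1992).

[24] D. A. Freedman, Ann. Probab. 3, 100 (1975).

## Appendix A: Cavity estimates

Throughout, $\theta\le\bar\theta$ and $n$ is large. The constant $B$ may change from line to line. Until $\delta$ is fixed, at the end of this appendix, it depends only on $r,k,L$ and $\bar\theta$.

### 1. Likelihood ratio

A *link* is an edge or an answered query. Put $\lambda_e=\theta$ for an edge, $\lambda_e=1/2$ for the answer "same", and $\lambda_e=-1/(2r-2)$ for "different". The likelihood ratio $\mathcal L(O)=\mathbb P(O)/\mathbb Q(O)$ is the average of
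$$\prod_{\text{links }e}(1+\lambda_e\chi_e)\prod_{\text{non-edges }e}\frac{1-\frac kn(1+\theta\chi_e)}{1-\frac kn} \tag{A1}$$
over uniform colors and uniform arrangements of the hidden strands. Each link factor lies in $[1/B,B]$. It averages to one over the color of either end.

### 2. Overlap

For $C\subset U$, let $O^C$ be the observation generated after deleting $C$ and all links that touch it. Let $\langle\cdot\rangle_C$ denote the average over independent samples $x,x'$ from the posterior of the remaining colors given $O^C$. Define
$$\rho=\frac1{|W|}\sum_{i\in W}\chi(x_i,x'_i),\qquad R_{|C|}=\mathbb E\langle\rho^2\rangle_C,\qquad R=R_h .$$
The posterior is invariant under permutations of the colors, so $\langle\rho\rangle_C=0$.

For $\mathbf v\in W^p$, with repetitions allowed, let $\pi_{\mathbf v}$ be the posterior law of $x_{\mathbf v}=(x_{v_1},\dots,x_{v_p})$. The sum $\sum_{\mathbf a}\pi_{\mathbf v}(\mathbf a)^2$ is the probability that $x$ and $x'$ agree on $\mathbf v$. Therefore
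$$\frac1{|W|^p}\sum_{\mathbf v}\Big(r^p\sum_{\mathbf a}\pi_{\mathbf v}(\mathbf a)^2-1\Big)=\langle(1+\rho)^p\rangle_C-1\le p^2r^p\langle\rho^2\rangle_C . \tag{A2}$$
By Cauchy–Schwarz, each summand on the left is at least $\|\pi_{\mathbf v}-{\rm unif}\|_1^2$.

For $p=2$, symmetry shows that $\pi_{(u,v)}$ has density $1+\langle\chi_{uv}\rangle_C\,\chi/(r-1)$ with respect to the uniform law. The equality in (A2) then reads
$$\sum_{u,v\in W}\langle\chi_{uv}\rangle_C^2=(r-1)|W|^2\langle\rho^2\rangle_C . \tag{A3}$$

We also have
$$R_{j+1}\le BR_j . \tag{A4}$$
Indeed, take $|C|=j$ and $w\in U\setminus C$. Given the colors and all links that avoid $w$, the probability that $w$ has no link to $V\setminus C$ lies in $[1/B,1]$. On that event, the posteriors on $W$ given $O^C$ and given $O^{C\cup\{w\}}$ have densities within a factor $B$ of each other. Since $\rho^2\ge0$, this gives (A4).

### 3. Local pictures

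Suppose that no link joins $C$ to $U\setminus C$. Then each strand lies inside $C$ or is a strand of $G-C$, and $G-C$ has no other strands.

The *picture* $\mathcal P$ is the set of links touching $C$, including their answers. Let $\ell$ be $|C|$ plus the number of these links, and let $\mathbf v$ list their ends in $W$. Given all colors and links away from $C$, the picture has probability $\mathbb Q(\mathcal P)\Phi_{\mathcal P}(x)$. Here $\Phi_{\mathcal P}$ is the product of the factors in (A1) that touch $C$, averaged over the colors in $C$. Consequently
$$\mathcal L(O)/\mathcal L(O^C)=\langle\bar\Phi_{\mathcal P}\rangle_C , \tag{A5}$$
where the bar averages over the arrangements of the hidden strands in $C$.

Let $\Psi_{\mathcal P}(x_{\mathbf v})$ be defined like $\Phi_{\mathcal P}$, but without the non-edge factors. Put $\beta=1/n+b(V\setminus C)$, so that $\mathbb E\beta^2\le B/n$. For $i\in C$ we have $|\sum_{j\notin C}\chi_{ij}|\le rn\beta$. Expanding the logarithms shows that the log of the product of the non-edge factors is at most $B\min(\ell,\ell^2\beta)$ in absolute value. Hence
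$$B^{-\ell}\le\Phi_{\mathcal P},\Psi_{\mathcal P}\le B^\ell,\qquad|\Phi_{\mathcal P}-\Psi_{\mathcal P}|\le B^\ell\beta . \tag{A6}$$

Now regard the entries of $\mathbf v$ as distinct leaves. If $\mathcal P$ is then a forest, $\Psi_{\mathcal P}$ has mean one under the uniform law, as we see by averaging out leaves one at a time. In that case
$$|\langle\Phi_{\mathcal P}\rangle_C-1|\le B^\ell\mathcal E,\qquad\mathcal E=\|\pi_{\mathbf v}-{\rm unif}\|_1+\langle\beta\rangle_C . \tag{A7}$$

### 4. Pairs of nodes

Fix an $h$-set $T_0\subset U$. For distinct $i,j\notin T_0$, the *roots* are the nodes of $T_0\cup(\{i,j\}\cap U)$. Let $C$ be the union of their components in the graph of links inside $U$.

Call the pair *good* if $ij$ is not a link and the roots lie in distinct components, all of them trees. A pair that is both an edge and a query counts as a cycle. Given the colors, each pair is linked with probability at most $(kr+1)/n$. So if $\delta(kr+1)<1/2$, counting paths shows that $ij$ fails to be good with probability $O(1/n)$.

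Let $\mathcal F_{ij}$ be generated by $C$, $\mathcal P$, $O^C$ and the marks. Define
$$\tilde y_{ij}=\mathbb E[\chi_{ij}\mid\mathcal F_{ij}],\qquad\Delta_{ij}=\log\frac{\mathcal L(O(G+ij))}{\mathcal L(O(G-ij))},$$
where marks and queries are held fixed. Both $O$ and $\Delta_{ij}$ are $\mathcal F_{ij}$-measurable. One edge creates or destroys at most two strands, so (A1) gives $|\Delta_{ij}|\le B$ for every pair.

**Lemma 6.** *If $\delta$ is small enough, then*
$$\sum_{i<j,\ \ i,j\notin T_0}\mathbb E\big[\tilde y_{ij}^2+\Delta_{ij}^2\big]\le Bn^2(R+1/n).$$

*Proof.* Pairs that are not good contribute $O(n)$ in total. For a good pair, append to $\mathbf v$ those of $i,j$ that lie in $W$. With the entries of $\mathbf v$ regarded as distinct, both $\mathcal P$ and $\mathcal P+ij$ are forests. They remain forests when strands are rearranged.

Apply (A5)–(A7) to $G$ and to $G+ij$. If $i,j\in W$, we keep the same $O^C$, and the new edge multiplies $\Phi_{\mathcal P}$ by $(1+\theta\chi_{ij})(1+O(1/n))$. In all cases both ratios to $\mathcal L(O^C)$ are at least $B^{-\ell}$ and within $B^\ell\mathcal E$ of one. So $|\Delta_{ij}|\le B^\ell\mathcal E$.

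By Bayes' rule, $\tilde y_{ij}=\langle\Phi'\rangle_C/\langle\Phi_{\mathcal P}\rangle_C$, where $\Phi'$ has the extra factor $\chi_{ij}$ inside the average. The corresponding forest product has mean zero under the uniform law. The same estimate gives $|\tilde y_{ij}|\le B^\ell\mathcal E$.

It remains to sum $\mathbb E[B^\ell\mathcal E^2]$ over good pairs and pictures. We use four bounds.

1. Given everything away from $C$, a picture with $e$ links has probability at most $(B/n)^e$. There are at most $3^e$ choices for the kinds of its links.
2. Suppose $C$ has $g$ nodes besides the roots. Each of them chooses a parent, so there are at most $(\delta n)^g|C|^g/g!\le(\delta n)^g\exp|C|$ choices of $C$ and its forest. The forest has $g$ links.
3. If each $w\in C$ has $d_w$ links to $W$, summing over ordered lists of these links counts each picture $\prod_wd_w!$ times.
4. Since $|C|\ge h$ and $p\le\ell+2$, Eqs. (A2) and (A4) give $\sum_{\mathbf v\in W^p}\mathbb E\,\mathcal E^2\le n^pB^\ell(R+1/n)$.

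The last sum includes the sum over those of $i,j$ that lie in $W$. Each of $i,j$ that lies in $U$ gives a further factor of at most $n$. The total is therefore at most
$$n^2(R+1/n)\sum_{g\ge0}\delta^g\Big(B\sum_{d\ge0}\frac{B^d}{d!}\Big)^{g+h+2}.$$
The constant in parentheses does not depend on $\delta$. We now fix $\delta$ so small that the series converges. ∎

## Appendix B: Proof of Lemma 3

Marks and queried pairs are observed, and have the same law under $\mathbb P$ and $\mathbb Q$. So $\mathcal D$ is a polynomial in $s$ and $z$, and it is smooth in $\theta$. We differentiate with respect to one Bernoulli variable at a time, as in Russo's formula.

*Signal.* We have $\mathcal D=\mathbb E\log\mathcal L$. Differentiating $\mathcal L$ itself contributes $\partial_\theta\mathbb E_{\mathbb Q}\mathcal L=0$. Differentiating the edge probabilities gives
$$\partial_\theta\mathcal D=\frac kn\sum_{i<j}\mathbb E[\chi_{ij}\Delta_{ij}].$$
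Pairs that meet $T_0$ contribute $O(1)$. For the others, $\mathbb E[\chi_{ij}\Delta_{ij}]=\mathbb E[\tilde y_{ij}\Delta_{ij}]$. Lemma 6 gives $|\partial_\theta\mathcal D|\le B(nR+1)$.

*Queries.* Let $O_{ij}$ be $O$ with any query at $ij$ removed. By the chain rule, $n\,\partial_z\mathcal D$ is the sum over pairs of the expected divergence of an answer at $ij$, given $O_{ij}$, from its reference law. This divergence lies between $0$ and $B\,\mathbb E[\chi_{ij}\mid O_{ij}]^2$. For pairs that avoid $T_0$, Jensen's inequality bounds its expectation by $B\,\mathbb E\,\tilde y_{ij}^2$. Lemma 6 now completes the proof of (3).

*Hidden strands.* Again by the chain rule,
$$-\partial_s\mathcal D=\sum_{T\subset U,\ |T|=h}\mathbb E\big[\mathbf 1\{T\text{ is a strand}\}\,D(\nu_T\,\|\,{\rm unif})\big],$$
where $\nu_T$ is the posterior law of the arrangement of $T$, given the observation with $T$ hidden.

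All terms are nonnegative. We keep only the events that $T$ is a strand with terminals $u<v$ and that no query touches $T$. By (A6), each such event has probability at least $n^{-h-1}/B$ given $O^T$.

The average of $\chi(a,a')\chi(a',a'')$ over $a'$ is $\chi(a,a'')$. So $\Psi_{\mathcal P}=1+\theta^{2L}\chi_{uv}$ for a short arrangement, and $\Psi_{\mathcal P}=1+\theta^{2L+2}\chi_{uv}$ for a long one. Put $y_{uv}=\langle\chi_{uv}\rangle_T$. By (A6), the averages of $\langle\Phi_{\mathcal P}\rangle_T$ over the short and the long arrangements are
$$\phi_{\rm s}=1+\theta^{2L}y_{uv}+O(\langle\beta\rangle_T),\qquad\phi_{\rm l}=1+\theta^{2L+2}y_{uv}+O(\langle\beta\rangle_T),$$
and both lie in $[1/B,B]$.

The short shape has uniform probability $1/3$. Its posterior probability differs from this by
$$\frac{\phi_{\rm s}}{\phi_{\rm s}+2\phi_{\rm l}}-\frac13=\frac23\,\frac{\phi_{\rm s}-\phi_{\rm l}}{\phi_{\rm s}+2\phi_{\rm l}} .$$
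On $[\theta_c/2,\bar\theta]$ the factor $\theta^{2L}(1-\theta^2)$ is bounded away from zero. Pinsker's inequality therefore gives
$$D(\nu_T\,\|\,{\rm unif})\ge y_{uv}^2/B-B\langle\beta^2\rangle_T .$$
We sum over $u<v$ using (A3), and over the $\binom{|U|}h\ge n^h/B$ sets $T$. The result is
$$-\partial_s\mathcal D\ge\frac1{Bn}\Big(\frac{n^2R}B-Bn\Big),$$
which is (4).

*Below the threshold.* Let $s=z=0$ and $\theta<\theta_c$, so that $O=G$. Draw $x'$ from the posterior and put $S_a=\{i\in W:x'_i=a\}$. The true colors $x$ and the sample $x'$ are distributed as two posterior samples, so $R_0=\mathbb E\,\rho(x,x')^2$. Also
$$|\rho(x,x')|\le\frac{rn}{|W|}\sum_ab(S_a).$$
Each $S_a$ is selected from $G$ by a randomized rule, so $\mathbb E\,b(S_a)\to0$ by the definition of $\theta_c$. Since $\rho$ is bounded, $R_0\to0$. Then $R=R_h\to0$ by (A4). ∎
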